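# Monotone Learning in Expectation versus in Distribution: A Representation Dimension Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In statistical learning, one would like an additional training example never to hurt. Recent work shows that this can always be arranged for the expected classification error, without changing which classes are learnable. We ask for the same guarantee at every quantile: under every data distribution, the error after $n+1$ examples should be stochastically dominated by the error after $n$ examples. We show that a class can be PAC learned in this way if and only if it can be learned under pure differential privacy. The agnostic sample complexity is $\Theta((\mathrm{Rep}+\ln(1/\delta))/\varepsilon^2)$, where $\mathrm{Rep}$ is the probabilistic representation dimension. In the realizable case, the representation dimension enters only additively. We also characterize the classes that are learnable when monotonicity starts after $k$ examples. Halfspaces in dimension $p$ need exactly $k=p$, and every VC class is learnable with the optimal agnostic sample complexity after a burn-in that depends only on its VC dimension. Finally, a universally consistent rule can be monotone in distribution, but only if it is randomized.

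## 1. Introduction

We consider binary classification from i.i.d. examples, where a learner is run on samples of growing size. The expected error need not decrease with the sample size, even for empirical risk minimization (Loog et al. 2019). Devroye et al. (1996) asked whether some universally consistent rule has nonincreasing expected error under every distribution, and Viering et al. (2019) posed the monotonicity of learners as an open problem. Pestov (2022) constructed such a rule. Bousquet et al. (2022) then showed that every classification learner can be converted into a monotone one with comparable guarantees. In particular, every PAC learnable class is monotonically learnable.

These results concern an average over training samples. A user trains only once, and PAC guarantees are accordingly statements about quantiles of the error. A decreasing mean is compatible with a growing chance of obtaining a very poor classifier. This raises the distributional form of the monotonicity question: can we ensure that, for every tolerance $t$, the probability that the error exceeds $t$ never increases with the sample size? We call such a learner *monotone in distribution*. To our knowledge, it has not been determined which classes admit such a learner, at what cost, or whether a universally consistent one exists.

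This paper answers these three questions. Our main finding is that *monotonicity in distribution is possible for exactly the classes that are learnable under pure differential privacy, and the representation dimension replaces the VC dimension in the optimal agnostic sample complexity.* The lower bounds hold even for the weaker, second-order form of stochastic dominance.

The obstruction comes from labels that are almost pure noise. A learner that can find a target $f$ will occasionally output something close to $f$ when $f$ is, by a tiny margin, the worst classifier. Monotonicity forces this event to be comparably likely before any data arrive. The learner's initial guess must therefore already cover the class. For the converse, we move probability between classifiers by an update that is linear in the observed losses, and we apply it along a chain of approximations to reach the optimal rate.

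We give two generalizations. The first lets monotonicity start after a fixed number of examples, which leads to a hierarchy connected to sample compression. The second treats universal consistency.

## 2. Related Work

We divide the literature into work on monotone learning, work on privacy and compression, and work on the orders and updates that we use.

### 2.1. Monotone Learning

The closest results are those of Pestov (2022) and Bousquet et al. (2022), which control the mean of the risk. Viering et al. (2020) and Mhammedi (2021) give procedures whose risk decreases with high probability. This orders the tail probabilities only up to an additive failure term. Li et al. (2025) establish monotonicity of a bound on the risk distribution derived from PAC theory. We require the exact ordering of the risk distributions themselves.

### 2.2. Private Learning and Sample Compression

Beimel et al. (2019) introduced the probabilistic representation dimension and showed that it characterizes pure private learning. Feldman and Xiao (2015) bounded it below by the Littlestone dimension, and Moran et al. (2023) proved several stability notions equivalent to pure privacy. Our condition constrains only the law of the risk, and makes no reference to neighboring samples or to a prior. We use the boosting idea of Beimel et al. and the binary-search instances of Feldman and Xiao. Our burn-in results use sample compression (Littlestone and Warmuth 1986, Moran and Yehudayoff 2016) and covers built from unlabeled points, as in Alon et al. (2019).

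### 2.3. Stochastic Orders and Linear Updates

Hwang (1985) compared estimators by first-order stochastic dominance, and Lam (2021) compared optimization procedures by second-order dominance. Both compare different procedures at one sample size. Our update is the weighted-score update of Freeman et al. (2020), a relative of the Prod algorithm (Cesa-Bianchi et al. 2007). Börgers et al. (2004) showed that rules of this replicator type raise the expected payoff and the probability of the best action. We use the same mechanism for all risk levels at once.

## 3. Methodology and Preliminaries

Let $\mathcal X$ be a countable domain, except in Section 6, where $\mathcal X=\mathbb R^p$. A classifier is a map $h:\mathcal X\to\{-1,+1\}$. Its loss on $z=(x,y)$ is $\ell(h,z)=\mathbf 1\{h(x)\ne y\}$, and its risk under a distribution $D$ is $L(h)=\mathbb E_D\,\ell(h,z)$. We write $\mu$ for the input marginal and $\mathrm{dist}_\mu(g,h)=\mu\{g\ne h\}$.

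Fix a class $\mathcal H$ with at least three members and VC dimension $d$. The excess risk of $h$ is $L(h)-\inf_{f\in\mathcal H}L(f)$. We call $D$ realizable if $L(f)=0$ for some $f\in\mathcal H$.

A learner maps $n\ge0$ i.i.d. examples and independent internal randomness to a classifier $h_n$, which need not belong to $\mathcal H$. It is *$(\varepsilon,\delta)$-accurate at $n$* if, for every $D$, the excess risk of $h_n$ exceeds $\varepsilon$ with probability at most $\delta$. The letter $C$ denotes absolute constants that may change between occurrences.

**Definition 1 (Monotonicity in Distribution).** A learner is *$k$-monotone* if, for every $D$, every $n\ge k$ and every $t\in\mathbb R$,
$$\mathbb P(L(h_{n+1})>t)\le \mathbb P(L(h_n)>t).$$
It is *weakly $k$-monotone* if, for the same $D,n,t$, we have $\mathbb E(L(h_{n+1})-t)_+\le\mathbb E(L(h_n)-t)_+$.

The first condition says that every quantile of the risk is nonincreasing. Integrating over $t$ gives the second, which in turn implies that the mean is nonincreasing. We call $k$ the burn-in.

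**Definition 2 (Monotone Sample Complexity).** $M_k(\varepsilon,\delta)$ is the least $m$ such that some $k$-monotone learner is $(\varepsilon,\delta)$-accurate at all $n\ge m$. We define $M_k^{\rm re}(\varepsilon,\delta)$ by requiring accuracy only for realizable $D$. Monotonicity is still required for all $D$.

**Definition 3 (Proposals).** A *$k$-point proposal* is a randomized map $\rho$ from $\mathcal X^k$ to classifiers. Its *cost at accuracy $\alpha$* is
$$\sup_{\mu,\ f\in\mathcal H}\ \ln\frac1{\mathbb P\big(\mathrm{dist}_\mu(\rho(x_1,\dots,x_k),f)\le\alpha\big)},\qquad x_1,\dots,x_k\ \text{i.i.d. from }\mu .$$
Let $\mathrm{Rep}_k(\alpha)$ be the infimum of this cost over all $k$-point proposals, and let $\mathrm{Rep}=\mathrm{Rep}_0(1/4)$.

A $0$-point proposal is a prior on classifiers. Beimel et al. (2019) instead use a random set of at most $N$ classifiers that, for each $\mu$ and $f$, contains a member within distance $1/4$ of $f$ with probability at least $3/4$. Their probabilistic representation dimension is the least possible $\ln N$. It differs from $\mathrm{Rep}$ by at most an additive constant. In one direction, choose a uniform member of the set. In the other, take $\lceil2e^c\rceil$ independent draws from a prior of cost $c$.

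### 3.1. The Weight Update

Our learners maintain countably many *slots*. Slot $i$ has a classifier $g_i$ and a weight $w_i>0$, and the weights sum to one. The output is $g_i$ with probability $w_i$. Write $L_i=L(g_i)$ and $w(I)=\sum_{i\in I}w_i$.

An *update* of a finite group $I$ of slots uses a fresh example $z$ and a step size $\eta\in(0,1/2]$:
$$w_i\leftarrow w_i\big(1+\eta(\bar\ell-\ell(g_i,z))\big)\quad(i\in I),\qquad \bar\ell=\frac1{w(I)}\sum_{i\in I}w_i\,\ell(g_i,z).\tag{1}$$
The group and its classifiers must be determined by the *past*, meaning the internal randomness and the earlier examples. The update preserves positivity and $w(I)$.

### 3.2. Basic Results on the Update

**Lemma 1 (Monotonicity).** *For every $D$ and $t$, an update does not increase $\sum_{i\in I}w_i\mathbf 1\{L_i>t\}$ in conditional expectation given the past.*

**Lemma 2 (Progress).** *Let $G,B\subset I$ be disjoint and determined by the past, with $G\ne\emptyset$. Let $\Delta>0$ and $\beta\ge1$. Suppose that for all $a\in G$ and $b\in B$,*
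$$L_b-L_a\ge\Delta,\qquad \mathrm{dist}_\mu(g_a,g_b)\le\beta(L_b-L_a).$$
*Let $w'$ be the weights after $T$ updates of $I$ with $\eta=1/(4\beta)$. Then, given the past,*
$$\mathbb E\,\frac{w'(B)}{w(I)}\le\frac{e^{-T\Delta/(8\beta)}}{w(G)}.$$

All proofs are in Appendix B. The known results that they use are stated in Appendix A.

## 4. Main Results

We first treat monotonicity from the start, $k=0$, in the agnostic and realizable settings.

### 4.1. Learning in the Agnostic Setting

**Theorem 1 (Agnostic sample complexity).** *For $\varepsilon,\delta\le1/100$,*
$$M_0(\varepsilon,\delta)=\Theta\!\left(\frac{\mathrm{Rep}+\ln(1/\delta)}{\varepsilon^2}\right),$$
*with absolute constants. The lower bound also holds for weakly $0$-monotone learners. If $\mathrm{Rep}<\infty$, a single $0$-monotone learner has expected excess risk at most $C\sqrt{(\mathrm{Rep}+\ln n)/n}$ for all $D$ and $n\ge1$.*

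**Corollary 1 (Equivalence with privacy).** *A class is PAC learnable by a $0$-monotone learner if and only if it is PAC learnable under pure differential privacy. For thresholds on $N$ ordered points, $M_0(\varepsilon,\delta)=\Theta(\ln(N/\delta)/\varepsilon^2)$.*

Thresholds on an infinite ordered set thus have VC dimension one and no $0$-monotone PAC learner.

**Proof outline.** Let $\mathbb P_0$ denote probability when the inputs follow $\mu$ and the labels are independent fair signs. Under this distribution all classifiers have risk $1/2$, so monotonicity says nothing directly. Monotonicity under nearby distributions, however, leaves the following trace.

**Lemma 3 (Behavior on pure noise).** *If a learner is weakly $k$-monotone, then for every $\mu$, classifier $f$, $\alpha>0$ and $n\ge k$,*
$$\mathbb P_0(\mathrm{dist}_\mu(h_n,f)\le\alpha)\le2\,\mathbb P_0(\mathrm{dist}_\mu(h_k,f)\le2\alpha).$$

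A change of measure bounds the left side from below. The learner, run on $k$ randomly labeled points, is therefore a proposal of small cost.

**Proposition 1 (From learners to proposals).** *Consider a weakly $k$-monotone learner and $\varepsilon\le1/8$.*

1. *If it is $(\varepsilon,1/2)$-accurate at $n$, then $\mathrm{Rep}_k(1/4)\le64n\varepsilon^2+\ln8$.*
2. *If it is $(\varepsilon,1/2)$-accurate at $n$ for realizable distributions, then $\mathrm{Rep}_k(2\varepsilon)\le(n+3)\ln2$.*

For the upper bound, one could apply (1) to a large pool drawn from a prior of accuracy $\varepsilon$. This can lose a factor $\ln(1/\varepsilon)$, which we avoid by chaining. We locate slots at distances of order $2^{-j}$ from an empirical risk minimizer and let them compete from the finest scale to the coarsest. Fine slots start with very little weight, but they rarely disagree, so Lemma 2 lets them gain weight quickly.

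**Proposition 2 (From proposals to learners).** *Fix $k\ge0$. For $r\ge1$, let $\varepsilon_r,\delta_r\in(0,1/2]$ with $\delta_{r+1}\le\delta_r/2$, and let $d\le\Gamma_r<\infty$. Suppose that for each $r$ and each $\alpha=2^{-j}\in[\varepsilon_r/32,1/2]$, some proposal uses at most $\min\{k,\Gamma_r/\alpha\}$ points and has cost at most $\Gamma_r\alpha^{-1/4}$ at accuracy $\alpha$. Then one $k$-monotone learner is, for every $r$, $(\varepsilon_r,\delta_r)$-accurate at all*
$$n\ge C\sum_{i\le r}\frac{\Gamma_i+\ln(1/\delta_i)}{\varepsilon_i^2}.$$
*If a single $\Gamma\ge d$ serves for all $\alpha=2^{-j}$, then some $k$-monotone learner has expected excess risk at most $C\sqrt{(\Gamma+\ln n)/n}$ for all $n\ge1$.*

### 4.2. Learning in the Realizable Setting

When the labels are noiseless, the price of monotonicity becomes additive.

**Theorem 2 (Realizable sample complexity).** *For $\varepsilon\le1/100$,*
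$$M_0^{\rm re}(\varepsilon,1/100)=\Theta\big(\mathrm{Rep}_0(\varepsilon)+d/\varepsilon\big).$$

For thresholds on $N$ points, this is $\Theta(\ln N+1/\varepsilon)$. The reason for the improvement is that one of the two constant classifiers always has risk at least $1/2$. A good slot can take over its weight at a speed that does not depend on $\varepsilon$.

## 5. Generalizations to Learners with a Burn-In

Theorem 1 compares the learner with its own guess at $n=0$. We now determine what changes when the comparison starts at $n=k$.

**Theorem 3 (Learnability with burn-in $k$).** *For each $k\ge0$, the following are equivalent.*

1. *A single $k$-monotone learner is, for all $\varepsilon,\delta>0$, $(\varepsilon,\delta)$-accurate at all sufficiently large $n$.*
2. *For each $\varepsilon>0$, some weakly $k$-monotone learner is $(\varepsilon,1/2)$-accurate at some $n$ for realizable distributions.*
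3. *$\mathrm{Rep}_k(\alpha)<\infty$ for all $\alpha>0$.*

The next result shows that this hierarchy is strict and contains every PAC learnable class.

**Theorem 4 (Size of the burn-in).**

1. *Halfspaces in $\mathbb Q^p$ satisfy the conditions of Theorem 3 if and only if $k\ge p$.*
2. *There is $k=2^{O(d)}$ such that every class of VC dimension $d$ has*
$$M_k(\varepsilon,\delta)=\Theta\!\left(\frac{d+\ln(1/\delta)}{\varepsilon^2}\right)\qquad(\varepsilon,\delta\le1/100).$$
*Moreover, a single $k$-monotone learner has expected excess risk at most $C\sqrt{(d+\ln n)/n}$ for all $n\ge1$.*

By the first part, no fixed burn-in allows a general conversion of PAC learners into PAC learners that are monotone in distribution. By the second, a burn-in that depends on the class, but not on $\varepsilon$, $\delta$ or $D$, restores the unconstrained agnostic sample complexity.

## 6. Generalizations to Universal Consistency

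Let $\mathcal X=\mathbb R^p$, with measurable learners. A learner is universally consistent if $\mathbb EL(h_n)$ converges to the Bayes risk for every $D$.

**Theorem 5 (Universal consistency).** *There is a randomized, universally consistent, $0$-monotone learner. No deterministic universally consistent learner is weakly $k$-monotone for any $k$.*

The rule of Pestov (2022) is deterministic. Thus randomization is unnecessary for monotonicity of the mean, but necessary for monotonicity in distribution.

## 7. Conclusions and Discussions

Requiring the whole risk distribution to improve changes the theory of monotone learning. From the start, it is possible exactly for the classes that are learnable under pure privacy. After a class-dependent burn-in, it is possible for every VC class at the optimal agnostic rate.

Some quantitative gaps remain. The learners that serve all sample sizes at once carry an additive $\ln n$ term, and Theorem 2 is stated at a fixed confidence. The worst-case burn-in for VC dimension $d$ lies between $d-1$ and $2^{O(d)}$. Our upper bound on it is polynomial in the size of a compression scheme, so better schemes improve it. Our learners are not designed to be computationally efficient. Lastly, the lower bounds use noisy distributions, and do not address learners that are required to be monotone only on realizable ones.

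## Appendix A. Technical Details

We use the following published results.

**(F1)** Empirical risk minimization (ERM) over $\mathcal H$ is $(\varepsilon,\delta)$-accurate with $C(d+\ln(1/\delta))/\varepsilon^2$ examples. For $\varepsilon,\delta\le1/100$, every learner, possibly randomized, needs this many up to a constant factor, and needs $\Omega(d/\varepsilon)$ in the realizable case. Any $m\ge d$ points have at most $(em/d)^d$ labelings by $\mathcal H$ (Anthony and Bartlett 1999, Chapters 3–5).

**(F2)** For realizable $D$, the one-inclusion predictor trained on $m$ examples has expected risk at most $d/(m+1)$ (Haussler et al. 1994).

**(F3)** For realizable $D$, the majority of three ERMs trained on independent samples of size $m$ has expected risk at most $Cd/m$ (Aden-Ali et al. 2024).

**(F4)** A compression scheme with $\kappa$ examples and $s$ bits is a reconstruction map with the following property. Every finite sample labeled by a member of $\mathcal H$ agrees with the classifier reconstructed from some set of at most $\kappa$ of its examples and some string of $s$ bits. Every class of VC dimension $d$ has one with $\kappa=s=2^{O(d)}$ (Moran and Yehudayoff 2016).

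**(F5)** A class is PAC learnable under pure differential privacy if and only if its probabilistic representation dimension is finite (Beimel et al. 2019).

We also need some properties of the costs in Definition 3.

**Lemma 4.**

1. *$d\le8\,\mathrm{Rep}_k(1/4)$ for every $k$.*
2. *$\mathrm{Rep}_0(\alpha)\le\lceil9\ln(1/\alpha)\rceil\,\mathrm{Rep}$ for $\alpha\le1/2$.*
3. *Suppose a prior $\pi$ has cost at most $R$ at accuracy $\alpha$. For each $f\in\mathcal H$, there is a probability density $q_f\le e^R$ with respect to $\pi$ under which $\mathbb P(g(x)\ne f(x))\le\alpha$ for every $x$.*
4. *For each $c>0$ there is a constant $C_c$ such that $\mathrm{Rep}_0(c\alpha)\le C_c(\mathrm{Rep}_0(\alpha)+1)$ for all $\alpha\le1/4$.*

*Proof.* (1) Let $\mu$ be uniform on a shattered set of size $m$, and let $f$ realize a uniformly random labeling of it. The proposal is independent of $f$. By Hoeffding's inequality, it is within distance $1/4$ of $f$ with probability at most $e^{-m/8}$.

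(2) Draw $g_1,\dots,g_T$ independently from a prior of cost $R$ at accuracy $1/4$, and output their majority. Fix $\mu$ and $f$. Let $m_t(x)$ count the disagreements of $g_1,\dots,g_t$ with $f$ at $x$, and let $\mu_t\propto2^{m_{t-1}}\mu$. By successive conditioning, with probability at least $e^{-TR}$ we have $\mathrm{dist}_{\mu_t}(g_t,f)\le1/4$ for all $t$. On this event $\int2^{m_T}d\mu\le(5/4)^T$. The majority is then within distance $(5/(4\sqrt2))^T\le e^{-T/9}$ of $f$.

(3) The probability densities bounded by $e^R$ form a convex, weakly compact subset of $L^2(\pi)$. For each $\mu$, this set contains the normalized indicator of $\{g:\mathrm{dist}_\mu(g,f)\le\alpha\}$, under which the expected distance is at most $\alpha$. For any finite $F\subset\mathcal X$, the minimax theorem therefore gives one density that satisfies the claim at all $x\in F$. Each such constraint is weakly closed, so compactness gives a density that satisfies all of them.

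(4) Take $\pi$ and $R$ as in (3). The majority of $T\ge2$ independent draws from $q_f\pi$ differs from $f$ at any given point with probability at most
$$(4\alpha(1-\alpha))^{T/2}\le4\alpha(3/4)^{T/2-1}.$$
Choose $T$, depending only on $c$, so that this is at most $c\alpha/2$. By Markov's inequality, the majority is within distance $c\alpha$ of $f$ with probability at least $1/2$. Under $\pi^{\otimes T}$, the same event has probability at least $e^{-TR}/2$. ∎

## Appendix B. Proofs

### B.1. Proofs of Results in Section 3

*Proof of Lemma 1.* Put $\phi_i=\mathbf 1\{L_i>t\}$. Since (1) is linear in the losses, the conditional expectation of the change is
$$-\frac{\eta}{2w(I)}\sum_{i,i'\in I}w_iw_{i'}(L_i-L_{i'})(\phi_i-\phi_{i'})\le0.\qquad∎$$

*Proof of Lemma 2.* We may assume $B\ne\emptyset$. At any one update, let $\ell_G$ and $\ell_B$ be the average losses in $G$ and $B$ under the current weights. The ratio $w(B)/w(G)$ is multiplied by
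$$1+\frac{\eta(\ell_G-\ell_B)}{1+\eta(\bar\ell-\ell_G)}\le1+\eta(\ell_G-\ell_B)+2\eta^2|\ell_G-\ell_B|.$$
The difference $\ell_G-\ell_B$ is a convex combination of the differences $\ell(g_a,z)-\ell(g_b,z)$, with coefficients determined by the past. Also, $\mathbb E|\ell(g_a,z)-\ell(g_b,z)|=\mathrm{dist}_\mu(g_a,g_b)$. The multiplier therefore has conditional expectation at most
$$1-(\eta-2\eta^2\beta)\Delta=1-\Delta/(8\beta).$$
The initial ratio is at most $1/w(G)$, and the final ratio is at least $w'(B)/w(I)$. ∎

### B.2. Proofs of Results in Section 4

*Proof of Lemma 3.* For $\gamma\in[-1,1]$, let $D_\gamma$ have marginal $\mu$, with $y=f(x)$ with probability $(1+\gamma)/2$. Write $u(h)=\mathrm{dist}_\mu(h,f)$. The risk under $D_\gamma$ is
$$L(h)=\frac{1-\gamma}2+\gamma\,u(h).\tag{2}$$
Take $\gamma<0$ and $t=(1-\gamma)/2+2\alpha\gamma$. Then $(L(h)-t)_+=|\gamma|\,(2\alpha-u(h))_+$. Weak monotonicity, after division by $|\gamma|$, gives
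$$\mathbb E_\gamma(2\alpha-u(h_n))_+\le\mathbb E_\gamma(2\alpha-u(h_k))_+ .$$
The sample has density $\prod_i(1+\gamma y_if(x_i))$ with respect to its law under $D_0$. Both sides are thus polynomials in $\gamma$, and the inequality persists at $\gamma=0$. There the left side is at least $\alpha\,\mathbb P_0(u(h_n)\le\alpha)$, and the right side is at most $2\alpha\,\mathbb P_0(u(h_k)\le2\alpha)$. ∎

*Proof of Proposition 1.* Let $\rho$ attach fair random labels to $\min\{k,n\}$ of its points and run the learner. Fix $\mu$, $f\in\mathcal H$ and $\alpha\ge\varepsilon$, and put $\gamma=\varepsilon/\alpha$. By (2), the excess risk under $D_\gamma$ is $\gamma u(h)$. Accuracy gives $\mathbb P_\gamma(u(h_n)\le\alpha)\ge1/2$.

The density above has second moment $(1+\gamma^2)^n$ under $\mathbb P_0$. By the Cauchy–Schwarz inequality,
$$\mathbb P_0(u(h_n)\le\alpha)\ge\tfrac14(1+\gamma^2)^{-n}.$$
Using Lemma 3 if $n\ge k$, and directly otherwise, $\rho$ has cost at most $\ln8+n\ln(1+\gamma^2)$ at accuracy $2\alpha$. Take $\alpha=1/8$ for the first claim. For the second, take $\alpha=\varepsilon$, so that $D_\gamma$ is realizable. ∎

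*Proof of Proposition 2.* The learner works through epochs $r=1,2,\dots$ on a deterministic schedule. Each epoch has its own finite set of slots. Their total initial weight is $W_1=1-\delta_1/2$ for the first epoch and $W_r=(\delta_{r-1}-\delta_r)/2$ afterwards. Thus $W_r\ge\delta_r/2$, and the epochs after $r$ have total weight $\delta_r/2$.

**Step 1: Construction of an epoch.** Drop the index $r$. Let $J$ be the least integer with $2^{-J}\le\varepsilon/16$. For $0\le j\le J$, set
$$\alpha_j=2^{-j},\qquad\xi_j=\frac{\delta\alpha_j}{16},\qquad\Delta_j=\frac{\varepsilon\alpha_j^{1/4}}{16},\qquad\beta_j=\frac{8\alpha_j}{\Delta_j}.$$
Since $\alpha_J>\varepsilon/32$, we have $\beta_j\ge1$. Also, $\sum_j\Delta_j\le\varepsilon/2$.

For $1\le j\le J$, let $\rho_j$ be the given proposal for accuracy $\alpha_j$, using $k_j$ points. Level $j$ consists of $N_j$ slots, each of initial weight $\omega_j$, where
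$$N_j=\big\lceil\exp(\Gamma\alpha_j^{-1/4})\ln(1/\xi_j)\big\rceil,\qquad\omega_j=\frac{W\alpha_j}{(1-\alpha_J)N_j}.$$
The epoch has three phases, each using fresh examples.

(a) Compute an ERM $\hat f\in\mathcal H$ that is $(\varepsilon/4,\delta/16)$-accurate, using (F1).

(b) For each level $j$, read a block of $m_j=\max\{2k_j,\lceil(4/\alpha_j)\ln(N_j/\xi_j)\rceil\}$ examples. Each slot of the level independently draws $k_j$ positions in the block, uniformly with replacement. Its classifier is $\rho_j$ applied to the inputs at those positions. Let $s_j$ be a slot of the level that disagrees least with $\hat f$ on the block.

(c) Let $I_j=\{s_j,\dots,s_J\}$ for $j\ge1$, and let $I_0$ contain all slots of this and earlier epochs. For $j=J-1,\dots,0$, update $I_j$ with step size $1/(4\beta_j)$ a total of $T_j$ times, where
$$T_j=\left\lceil\frac{8\beta_j}{\Delta_j}\ln\frac4{\omega_{j+1}\xi_j}\right\rceil .$$

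A slot is *dormant* until phase (b) of its epoch ends. At sample size $n$, the learner runs the schedule as far as the data allow and draws a slot according to the current weights.

If that slot is dormant and $n\ge k$, the learner outputs a stand-in. The slot's positions are part of the internal randomness and take at most $k$ distinct values. The stand-in maps these values injectively into $\{1,\dots,k\}$ and applies the same proposal to the inputs found there. If the slot is dormant and $n<k$, the output is arbitrary.

**Step 2: Monotonicity.** Let $g_i$ be the classifier that slot $i$ eventually receives. Since the inputs are i.i.d., its stand-in has the same law as $g_i$. The weight of a dormant slot is deterministic. Hence, for $n\ge k$,
$$\mathbb P(L(h_n)>t)=\sum_i\mathbb E\big[w_i(n)\,\mathbf 1\{L_i>t\}\big].$$
The right side changes only at updates, and these involve no dormant slots. By Lemma 1, it is nonincreasing in $n$.

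**Step 3: The selected slots are close to $\hat f$.** Condition on $\hat f$ and on block $j$, and apply Definition 3 to the empirical distribution of the block. Each slot independently has empirical distance at most $\alpha_j$ from $\hat f$ with probability at least $\exp(-\Gamma\alpha_j^{-1/4})$. Thus $s_j$ has this property except with probability $\xi_j$.

Next fix one slot, and condition on $\hat f$, the slot's randomness, and the inputs at its positions. At least $m_j/2$ inputs of the block remain independent. If the slot's true distance from $\hat f$ exceeds $4\alpha_j$, their expected number of disagreements exceeds $2\alpha_jm_j$. By Chernoff's bound, the probability of at most $\alpha_jm_j$ disagreements is at most $e^{-\alpha_jm_j/4}\le\xi_j/N_j$.

A union bound shows that, except with probability $\delta/16+2\sum_{j\ge1}\xi_j\le3\delta/16$, the excess risk of $\hat f$ is at most $\varepsilon/4$ and
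$$\mathrm{dist}_\mu(g_{s_j},\hat f)\le4\alpha_j\qquad(1\le j\le J).$$
On this event, $s_J$ has excess risk at most $\varepsilon/2$, and all distances within $I_j$ are at most $8\alpha_j$. The latter bound is trivial for $j=0$.

**Step 4: Weight moves up the chain.** Work on the event of Step 3. Put $\tau_J=L_{s_J}$ and $\tau_j=\tau_{j+1}+\Delta_j$, so that $\tau_0\le\inf_{\mathcal H}L+\varepsilon$. Define
$$G_j=\{i\in I_j:L_i\le\tau_{j+1}\},\qquad B_j=\{i\in I_j:L_i>\tau_j\}.$$
Suppose that $w(G_j)\ge\omega_{j+1}/2$ before the updates of $I_j$. This holds for $j=J-1$, because $s_J$ has not yet been updated. By Lemma 2, the expected share of $B_j$ in $I_j$ after these updates is at most $\xi_j/2$.

For $j\ge1$, Markov's inequality shows that this share is at most $1/2$, except with probability $\xi_j$. We have $w(I_j)\ge\omega_j$, since $s_j$ took no part in earlier updates. As $I_j\setminus B_j\subset G_{j-1}$, we obtain $w(G_{j-1})\ge\omega_j/2$, which continues the induction. For $j=0$, the expected final weight of $B_0$ is at most $\delta/32$.

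At the end of the epoch, the expected weight of the slots that are dormant or have excess risk above $\varepsilon$ is therefore at most
$$\frac\delta2+\frac{3\delta}{16}+\frac\delta{16}+\frac\delta{32}<\delta.$$
This expectation cannot increase later, by Lemma 1 and because slots never return to being dormant. The learner is thus $(\varepsilon,\delta)$-accurate from then on.

**Step 5: Sample size.** Put $\Lambda=\Gamma+\ln(1/\delta)$. Each of $\ln N_j$, $\ln(1/\xi_j)$ and $\ln(1/\omega_j)$ is at most $C\Lambda2^{j/4}$. Hence
$$m_j\le C\Lambda2^{5j/4},\qquad T_j\le1+C\Lambda2^{-j/4}/\varepsilon^2 .$$
Since $2^J<32/\varepsilon$, the epoch uses at most $C\Lambda/\varepsilon^2$ examples. This proves the first claim.

For the second, take $\delta_r=2^{-r}$ and $\varepsilon_r^2=\min\{1/4,(\Gamma+r)/(\Gamma2^r)\}$. The first $r$ epochs use at most $C_1\Gamma2^r$ examples, for an absolute constant $C_1\ge1$. If $n\ge2C_1\Gamma$, choose the largest $r$ with $C_1\Gamma2^r\le n$. The expected excess risk is at most $\varepsilon_r+\delta_r\le C\sqrt{(\Gamma+\ln n)/n}$. For smaller $n$, the bound is trivial. ∎

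*Proof of Theorem 1.* Proposition 1 gives the lower bound $(\mathrm{Rep}-\ln8)/(64\varepsilon^2)$, and (F1) gives $\Omega(\ln(1/\delta)/\varepsilon^2)$. Together they give the stated lower bound. By Lemma 4(1) and (2), Proposition 2 applies with $k=0$ and $\Gamma=C\cdot\mathrm{Rep}$ for all $\alpha$. Taking $(\varepsilon_1,\delta_1)=(\varepsilon,\delta)$ gives the upper bound, and the second claim of Proposition 2 gives the bound for all $n$. ∎

*Proof of Corollary 1.* If $\mathrm{Rep}<\infty$, Theorem 1 supplies a learner. If a $0$-monotone PAC learner exists, even for realizable distributions only, Proposition 1(2) gives $\mathrm{Rep}<\infty$. Now apply (F5).

For thresholds on $N$ points, the uniform prior gives $\mathrm{Rep}\le\ln(N+1)$. For the lower bound, draw fair bits $b_1,\dots,b_T$ and set
$$\theta=\sum_{i\le T}b_i2^{-i}+2^{-T-1},\qquad x_t=\sum_{i<t}b_i2^{-i}+2^{-t}.\tag{3}$$
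Let $f(x)=+1$ exactly when $x\le\theta$, and let $\mu$ be uniform on $x_1,\dots,x_T$. The point $x_t$ is determined by the earlier bits, and $f(x_t)=+1$ exactly when $b_t=1$. The mistakes of any fixed classifier on these points are therefore independent fair coins. It is within distance $1/4$ of $f$ with probability at most $e^{-T/8}$. Only $2^T-1$ points can occur, so $\mathrm{Rep}\ge\lfloor\log_2N\rfloor/8$. ∎

*Proof of Theorem 2.* The lower bound follows from Proposition 1(2), Lemma 4(4) with $c=1/2$, and (F1).

For the upper bound, assume $\mathrm{Rep}_0(\varepsilon)<\infty$ and put $\alpha=10^{-4}\varepsilon$. By Lemma 4(4), some prior $\pi$ has cost $R\le C(\mathrm{Rep}_0(\varepsilon)+1)$ at accuracy $\alpha$. Give each of the two constant classifiers a slot of weight $1/4$. Add $N=\lceil10e^{3R}\rceil$ slots of weight $1/(2N)$, each holding the majority of three independent draws from $\pi$. No classifier depends on the data, and weights will change only by updates. The learner is therefore $0$-monotone by Lemma 1. We now analyze it for realizable $D$.

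**Step 1: Finding a good slot.** By (F3), $O(d/\varepsilon)$ examples give ERMs $f_1,f_2,f_3$ whose majority has expected risk at most $\alpha$. Scan the $N$ slots, and accept a slot with draws $(g^1,g^2,g^3)$ with probability $e^{-3R}\prod_iq_{f_i}(g^i)$, using Lemma 4(3). Let $s$ be the first accepted slot, or an arbitrary one of these slots if none is accepted.

Each slot is accepted with probability $e^{-3R}$, so one is accepted except with probability $e^{-10}$. Given acceptance and the ERMs, the draws of $s$ have laws $q_{f_i}\pi$. Its expected risk is then at most $\alpha+3\alpha$. By Markov's inequality, $L_s\le\varepsilon/2$ except with total probability $0.001$.

**Step 2: Giving it constant weight.** Using $O(1)$ examples, select a constant slot $b$ that has $L_b\ge1/3$ except with probability $0.001$. Apply Lemma 2 to the group $\{s,b\}$ with $\Delta=1/4$, $\beta=4$ and $T=\lceil128\ln(4000N)\rceil$. The expected share of $b$ is at most $1/2000$. Hence $w_s\ge1/8$ except with probability $0.001$.

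**Step 3: Removing the bad slots.** Update the group of all slots, with $G=\{s\}$ and $B=\{i:L_i>\varepsilon\}$. For $i\in B$,
$$\mathrm{dist}_\mu(g_s,g_i)\le L_s+L_i\le3(L_i-L_s).$$
Lemma 2 applies with $\Delta=\varepsilon/2$ and $\beta=3$. After $\lceil(48/\varepsilon)\ln8000\rceil$ updates, the expected weight of $B$ is at most $0.001$.

The learner then keeps its weights fixed. It has used $O(R+d/\varepsilon)$ examples and fails with probability below $0.01$. ∎

### B.3. Proofs of Results in Section 5

*Proof of Theorem 3.* Condition 1 implies condition 2, and Proposition 1(2) shows that condition 2 implies condition 3. Under condition 3, $d$ is finite by Lemma 4(1). Proposition 2 with $\varepsilon_r=\delta_r=2^{-r}$ and $\Gamma_r=\max\{d,k,\mathrm{Rep}_k(\varepsilon_r/32)+1\}$ gives condition 1. ∎

**Lemma 5.** *If $\mathcal H$ has a compression scheme with $\kappa$ examples and $s$ bits, where $1\le\kappa\le s$, then some $\kappa$-point proposal has cost at most $Cs\ln(2/\alpha)$ at every accuracy $\alpha<1$.*

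*Proof.* The proposal chooses $i\in\{0,\dots,\kappa\}$, labels for its first $i$ points, and a bit string, all uniformly at random. It then applies the reconstruction map, extended arbitrarily to invalid inputs.

Fix $\mu$ and $f$, and consider $m=\lceil Cs\ln(2/\alpha)/\alpha\rceil$ independent inputs. A *description* consists of at most $\kappa$ positions, labels for them, and a bit string. There are at most $K=(4em/s)^s$ descriptions. For $C$ large enough, the probability that one of them agrees with $f$ on all $m$ inputs but has distance above $\alpha$ is at most $K(1-\alpha)^{m-s}\le1/2$.

Some description always agrees with $f$ on all the inputs. Hence some fixed description is within distance $\alpha$ of $f$ with probability at least $1/(2K)$. By exchangeability, we may take its positions to be the first ones. The proposal guesses this description with probability at least $4^{-s}/(s+1)$, which gives the stated cost. ∎

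*Proof of Theorem 4.*

**Step 1: Halfspaces need $k\ge p$.** Place an independent copy of (3) on each coordinate axis, and let $\mu$ be the uniform mixture. The labels are realized by the halfspace $\sum_ix^{(i)}/\theta_i\le1$.

If $k<p$, the proposal's points miss some axis. Conditionally on the axes that they hit, the output is independent of the bits of a missed axis. Distance at most $1/(4p)$ from the target requires error at most $1/4$ on that axis, which has probability at most $e^{-T/8}$. Since $T$ is arbitrary, $\mathrm{Rep}_k(1/(4p))=\infty$.

**Step 2: A burn-in of $p$ suffices.** Let $S$ be a nonempty finite set labeled by a halfspace, whose affine hull in $\mathbb R^p$ has dimension $r$. We claim that there are affinely independent $v_0,\dots,v_r\in S$ with the following property. Writing $F_i=\mathrm{aff}(v_0,\dots,v_i)$, the labels of $S$ are constant on each of the two components of $F_i\setminus F_{i-1}$, for $1\le i\le r$.

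The case $r=0$ is trivial. For $r\ge1$, consider the affine functions $a$ on $\mathrm{aff}(S)$ with $y\,a(x)\ge0$ at every labeled point. They form a pointed polyhedral cone in dimension $r+1$, which is nonzero because it contains a strict separator. A generator of an extreme ray vanishes at $r$ affinely independent points of $S$. These span a hyperplane $F_{r-1}$ of $\mathrm{aff}(S)$, and off this hyperplane the generator's sign gives the labels. Apply induction to $S\cap F_{r-1}$, and choose $v_r\in S\setminus F_{r-1}$.

To compress $S$, keep $v_0,\dots,v_{\min\{r,p-1\}}$. The point $v_p$ is never needed, since $F_p=\mathbb R^p$. Record the order of the kept points, and the labels of the components under a fixed convention for naming the two sides. This is a scheme with $p$ examples and $O(p\ln(2p))$ bits. By Lemma 5, $\mathrm{Rep}_p(\alpha)<\infty$ for all $\alpha$.

**Step 3: General classes.** Let $s=2^{O(d)}$ be as in (F4), and put $k=2ds^8$. We verify the hypothesis of Proposition 2 with $\Gamma=Cd$, for every $\alpha=2^{-j}\le1/2$.

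If $\alpha\ge s^{-8}$, use $2d/\alpha\le k$ points. Choose one of their labelings by $\mathcal H$ uniformly, and run the one-inclusion predictor. By (F2) and Markov's inequality, the correct labeling gives distance at most $\alpha$ with probability at least $1/2$. By (F1), the cost is at most $\ln2+d\ln(2e/\alpha)\le Cd\alpha^{-1/4}$.

If $\alpha<s^{-8}$, use Lemma 5. It needs $s\le\min\{k,\alpha^{-1/8}\}$ points and has cost at most $C\alpha^{-1/8}\ln(2/\alpha)\le C\alpha^{-1/4}$.

Proposition 2 now gives both upper bounds, and (F1) gives the lower bound. ∎

### B.4. Proofs of Results in Section 6

*Proof of Theorem 5.* Lemmas 1–3 do not use countability of the domain.

**Step 1: A randomized learner.** Let $f_1,f_2,\dots$ enumerate the classifiers whose positive set is a finite union of half-open boxes with rational corners. These sets approximate every Borel set under every probability measure. Hence $\inf_iL(f_i)$ is the Bayes risk for every $D$.

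Give epoch $r$ its own slots holding $f_1,\dots,f_r$, each of weight $2^{-r}/r$. In epoch $r$, update the group of all slots from epochs $1,\dots,r$, with $\eta=1/(4r)$, a total of $\lceil8r^2\ln(r4^r)\rceil$ times. The learner is $0$-monotone by Lemma 1.

Apply Lemma 2 with $\Delta=1/r$, $\beta=r$, and $G$ consisting of the best slot of epoch $r$. Later epochs have total weight $2^{-r}$. Thus, at the end of epoch $r$ and at all later $n$,
$$\mathbb P\Big(L(h_n)>\min_{i\le r}L(f_i)+\frac1r\Big)\le2^{1-r}.$$
Letting $r\to\infty$ proves universal consistency.

**Step 2: Deterministic learners.** Suppose a deterministic learner is universally consistent and weakly $k$-monotone. Let $\mu$ be uniform on $N$ points, where $(2N)^k<2^N$, and let $f$ be any labeling of them.

By consistency under noiseless labels, some sample of some size $n\ge k$ makes $h_n$ agree with $f$ on all $N$ points. That sample has positive probability under $\mathbb P_0$. Lemma 3 with $\alpha=1/(4N)$ then shows that $h_k$ agrees with $f$ on all $N$ points with positive probability.

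Thus $h_k$ takes at least $2^N$ values. But there are only $(2N)^k$ samples of size $k$, a contradiction. ∎
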